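# Sparse Signal Recovery with Arbitrary Exponential-Family Noise from Order $S\log m$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rish and Grabarnik studied the recovery of an $S$-sparse signal in $\mathbb R^m$ from exponential-family measurements under the restricted isometry property (RIP). Their bound requires every measurement to lie close to its mean, and its proof restricts the family. We remove both requirements. For every one-parameter exponential family and every deterministic RIP matrix with entries of size $O(1/\sqrt n)$, we obtain error of order $\sqrt{S\log m}$ from $n\gtrsim S\log m$ measurements. The family enters only through an explicit measure of spread at the true parameters. The decoder averages logarithmically many $l_1$-regularized convex programs, and the result extends to compressible signals. We also show that this number of measurements is optimal in the worst case, up to a constant, and that the likelihood-based program can require order $S^2$ measurements.

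## I. Introduction

Compressed sensing reconstructs a sparse vector from few linear measurements, and $l_1$-minimization does so stably when the noise is additive [2]. Binary outcomes, counts and waiting times call for a different model, in which each linear measurement is the natural parameter of an exponential-family distribution. Rish and Grabarnik [1] carried the RIP analysis of [2] over to this model. They assumed that every observation has small Bregman divergence from its mean, and left open the treatment of further families. Typical random data do not satisfy their assumption: a fair coin is always at divergence $\log 2$ from its mean.

Work on generalized linear models allows realistic noise, under three kinds of hypotheses.

- *Bounded curvature.* The variance is bounded below on a known range of parameters [3], [4].
- *Random design.* Order $S\log m$ measurements suffice for independent sub-Gaussian rows [5]; see [6] for sharper results on binary data with Gaussian rows. Independent bounded rows are treated in [7], for a Lipschitz and strongly monotone mean function.
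- *Information at the true signal.* This is the setting closest to ours. Bach [8] and Huang and Zhang [9] treat deterministic matrices under a restricted eigenvalue condition on the Fisher information. They need the logarithm of the variance to be Lipschitz in the natural parameter. Without further conditions on the design, they also need $n\gtrsim S^2\log m$. A quadratic requirement appears as well in the recent Bayesian analysis [10], which aims at a stronger, distributional conclusion.

In this paper we work in the third setting, reduce $S^2\log m$ to $S\log m$ with no additional logarithmic factor, and drop all regularity conditions on the family. Two changes to the decoder make this possible. First, we replace the likelihood by a convex loss whose derivative at the true parameter has the same law in every family, and whose expectation grows at least quadratically. Second, we average over random halves of the data. Averaging spares us from proving restricted strong convexity, which would require uniform control of a random selection of rows. For Hadamard matrices, such control can need order $S\log S\log(m/S)$ selected rows [11].

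Several ingredients have precedents. The randomized probability integral transform is classical [12]. Distribution-free gradients are used in [13], and a faster-growing substitute for the logistic loss in [14]. Averaging over subsamples is bagging [15], and the stability estimate inside Lemma 5 is a variant of the bounds of Soloff, Barber and Willett [16]. Lemma 3 combines level sets, as in [17], with coverings obtained from mistake bounds [18]. Lemma 4 plays the role of the fixed-signal dual certificates of [19]. Its proof uses conditioning on a random set of variables, as in [20], and martingales in uniformly convex spaces [21].

## II. Background

### A. Sparse recovery and restricted isometries

Let $A$ be an $n\times m$ matrix with rows $A_i$, where $m\ge2$, and let $1\le S\le m$. We write $h_T$ for the vector equal to $h$ on $T$ and zero elsewhere, and $t_\pm=\max(\pm t,0)$. The letter $C$ denotes absolute constants, which may change from line to line.

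**Definition 1.** The restricted isometry constant $\delta_S$ is the least $\delta$ such that $\big|\|Ah\|_2^2-\|h\|_2^2\big|\le\delta\|h\|_2^2$ for all $S$-sparse $h$.

**Theorem 1** [2]. *If $\delta_{3S}+3\delta_{4S}<2$, $x^0$ is $S$-sparse and $\|y-Ax^0\|_2\le\epsilon$, then a minimizer of $\|x\|_1$ subject to $\|y-Ax\|_2\le\epsilon$ lies within $C_S\epsilon$ of $x^0$. Here $C_S$ depends only on the isometry constants.*

We use a weaker hypothesis, which lets the rows carry different amounts of information.

**Definition 2.** Given weights $g_i\ge0$, put $Q(h)=\sum_i g_i(A_ih)^2$. The *weighted null space property* with constants $0<\rho<1$ and $\kappa>0$ holds if
$$\|h_T\|_2\le\frac{\rho}{\sqrt S}\|h_{T^c}\|_1+\sqrt{Q(h)/\kappa}\qquad\text{for all }h\text{ and all }|T|\le S.\tag{1}$$

If $\delta_{2S}<4/\sqrt{41}$, then (1) holds for unit weights, with constants $\rho,\kappa_0$ depending only on $\delta_{2S}$ [22, Theorem 6.13]. It therefore holds with $\kappa=\kappa_0\min_ig_i$ for positive weights. The hypothesis of Theorem 1 is covered, since it implies $\delta_{2S}<1/2$. In general, (1) allows many weights to be arbitrarily small.

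Property (1) implies
$$\|h\|_2\le\frac2{\sqrt S}\|h_{T^c}\|_1+2\sqrt{Q(h)/\kappa}\qquad(|T|\le S).\tag{2}$$
Indeed, it suffices to let $T$ index the $S$ largest entries of $h$ in absolute value. Then $\|h_{T^c}\|_2^2\le\|h_{T^c}\|_1\|h_T\|_2/\sqrt S$, and (2) follows from (1) and the arithmetic-geometric mean inequality.

### B. Exponential families and their spread

For each $i$, let $\nu_i$ be a known, nonzero, $\sigma$-finite measure on $\mathbb R$. It generates the family
$$P_{i,\theta}(dy)=e^{\theta y-\psi_i(\theta)}\nu_i(dy),\qquad\psi_i(\theta)=\log\int e^{\theta y}\nu_i(dy),$$
indexed by the interval $\Theta_i=\{\psi_i<\infty\}$. The $i$th measurement has parameter $\theta_i^0=A_ix^0\in\Theta_i$. Writing $\mu(\theta)$ for the mean and $d$ for the Bregman divergence of the family, the program studied in [1] is
$$\min\|x\|_1\quad\text{subject to}\quad\sum_id(y_i,\mu(A_ix))\le\epsilon.\tag{3}$$
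The sum is the negative log-likelihood, up to a term free of $x$.

**Theorem 2** (as stated in [1, Theorem 3]). *If $\delta_{3S}+3\delta_{4S}<2$, $x^0$ is $S$-sparse and $d(y_i,\mu(\theta_i^0))\le\epsilon$ for all $i$, then the solution of (3) lies within $C_S\delta(\epsilon)$ of $x^0$. Here $\delta$ is a family-dependent continuous increasing function with $\delta(0)=0$.*

The proof in [1] bounds each natural parameter separately, under extra conditions on the family. This step fails for Bernoulli noise: when $y_i=1$, all sufficiently large parameters have divergence below $\epsilon$. We do not use Theorem 2.

Our bounds depend on the family only through the following quantity.

**Definition 3.** For $b>0$, the *spread* of the $i$th measurement is
$$g_i=\mathbb E\min\{|Y-Y'|,b\},\qquad Y,Y'\text{ independent with law }P_{i,\theta_i^0}.$$

Table I gives examples. For Bernoulli noise, $Q$ is exactly twice the Fisher information form at $x^0$.

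TABLE I. Spread of some common families, where $\mu$ is the mean.

| Family | $b$ | Spread |
|---|---|---|
| Gaussian, $\sigma^2y\sim N(\theta,\sigma^2)$ | $1/\sigma$ | $\asymp1/\sigma$ |
| Bernoulli | $1$ | $2\mu(1-\mu)$ |
| Poisson | $1$ | $\asymp\min(\mu,1)$ |
| Exponential | any | $\mu(1-e^{-b/\mu})$ |

## III. Our Contribution

We first describe the decoder. Draw independent uniform variables $V_i\in(0,1)$, and for $\theta\in\Theta_i$ set
$$F_i(\theta)=P_{i,\theta}\big((-\infty,y_i)\big)+V_iP_{i,\theta}(\{y_i\}),\qquad s_i(\theta)=\log\frac{1-F_i(\theta)}{F_i(\theta)}.$$
Let $\ell_i$ be an indefinite integral of $s_i$. Extend it by its limits to the finite endpoints of $\Theta_i$, and by $+\infty$ outside the closure. Lemma 1 shows that $\ell_i$ is convex. For example, a Bernoulli observation $y_i=1$ gives $s_i(\theta)=\log\frac{(1-V_i)e^\theta}{1+V_ie^\theta}$, so $\ell_i$ grows quadratically as $\theta\to-\infty$.

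Fix $L\ge\log(2mn)$ and $\lambda>0$, and put $B=\lceil L\rceil$. Draw independent uniformly random subsets $\Omega_1,\dots,\Omega_B$ of $[n]=\{1,\dots,n\}$, and compute
$$x^{(k)}\in\arg\min_x\Big\{\sum_{i\in\Omega_k}\ell_i(A_ix)+\lambda\|x\|_1\Big\},\qquad x^*=\frac1B\sum_{k=1}^Bx^{(k)}.\tag{4}$$
We take the minimizer of least Euclidean norm, or zero if there is none. The decoder does not use $S$, $b$, $\kappa$ or any bound on $x^0$.

**Theorem 3.** *For each $\rho\in(0,1)$ there are positive constants $c_0,C_0,C_\rho$, depending only on $\rho$, with the following property. Let $x^0$ be $S$-sparse, let $b>0$, and suppose that*

1) *the measurements $y_i\sim P_{i,\theta_i^0}$ are independent;*
2) *$\sum_iA_{ij}^2\le2$ and $|A_{ij}|\le K/\sqrt n$ for all indices, and (1) holds with the spreads $g_i$ as weights;*
3) *the number of measurements satisfies*
$$\eta:=\frac{bK^2}{\kappa}\cdot\frac{SL}{n}\le c_0.\tag{5}$$

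*Take $\lambda\ge C_0\sqrt L$ and put $r=\lambda\sqrt S/\kappa$. Then there is an event $\mathcal G$ of probability at least $1-e^{-L}$ such that*
$$\mathbb E\big[\|x^*-x^0\|_2^2\,\mathbf 1_{\mathcal G}\big]\le C_\rho r^2,\tag{6}$$
$$\|x^*-x^0\|_2^2\le C_\rho(1+\eta L)\,r^2\quad\text{on }\mathcal G.\tag{7}$$

To read this in the setting of [1], let $n\le m$ and $\delta_{2S}\le1/2$, and suppose that all spreads are at least $g>0$. Choose $L=3\log m$ and $\lambda=C_0\sqrt L$. Once $n\ge C(b/g)K^2S\log m$, Markov's inequality gives, for every $t\in(0,1)$,
$$\|x^*-x^0\|_2\le\frac Cg\sqrt{\frac{S\log m}{t}}\qquad\text{with probability at least }1-t-m^{-3}.$$
For Gaussian noise this has order $\sigma\sqrt{S\log m}$, the minimax order when $S\le m^{1-c}$ for a fixed $c>0$ [23].

*Proof.* We first control a single program in (4) and then pass to the average. The lemmas used here are proved after Theorem 4.

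*Notation.* Let $T$ index the $S$ largest entries of $x^0$ in absolute value. Put $w=\operatorname{sgn}(x_T^0)$ and $\tau=\|x^0_{T^c}\|_1$. Although $\tau=0$ here, we allow any $\tau$ and work with
$$r=\lambda\sqrt S/\kappa+\tau/\sqrt S.$$
Write $a=K/\sqrt n$, so that $\eta=ba^2SL/\kappa$, and take $c_0\le1$. Applying (1) to a coordinate vector gives $\kappa\le2b$. Hence
$$a^2SL\le2.\tag{8}$$

With $Y'$ an independent copy of $y_i$, define
$$c_i^\pm=\mathbb E\big[\min\{(Y'-y_i)_\pm,b\}\mid y_i\big],\qquad q_i(t)=c_i^+t_+^2+c_i^-t_-^2.$$
By symmetry, $\mathbb Ec_i^\pm=g_i/2$. Any function $q$ of this form with coefficients in $[0,\beta]$ is convex and satisfies
$$q(t)\le2q(t')+2\beta(t-t')^2.\tag{9}$$

For one random subset $\Omega$, put
$$\xi_i=\mathbf 1\{i\in\Omega\},\quad W_i=(\xi_i,\xi_iy_i,\xi_iV_i),\quad\zeta_i=\xi_is_i(\theta_i^0),\quad Z=A^{\mathsf T}\zeta,$$
$$\gamma_i^\pm=4\xi_ic_i^\pm,\qquad\hat q_i=4\xi_iq_i,\qquad\hat Q(h)=\sum_i\hat q_i(A_ih).$$
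The $W_i$ are independent, and $W_i$ determines $\zeta_i$ and $\gamma_i^\pm$. Also $0\le\gamma_i^\pm\le4b$ and $\mathbb E\gamma_i^\pm=g_i$.

Finally, with $p=1+1/L$, define
$$\Gamma(h)=\|h_{T^c}\|_1+\sqrt{S\hat Q(h)/\kappa},\qquad\Phi(h)=2S\|h_T\|_2^2+2e^2L\|h_{T^c}\|_p^2.$$
For $1<p\le2$, the Bregman divergence of $\|\cdot\|_p^2$ between $u+v$ and $u$ is at least $(p-1)\|v\|_p^2$ [24]. Since $\|v\|_1\le e\|v\|_p$ on $\mathbb R^m$,
$$\Phi(u+v)-\Phi(u)-\langle\nabla\Phi(u),v\rangle\ge2S\|v_T\|_2^2+2\|v_{T^c}\|_1^2\ge\|v\|_1^2.\tag{10}$$

*Step 1: one program.* Lemmas 2, 3 and 4 provide an event $\mathcal H$, determined by $W$ and of probability at least $1-5e^{-3L}$. On $\mathcal H$ we have $\|Z\|_\infty\le C\sqrt L$ and, for all $h$,
$$S\|h\|_2^2\le C(1+\eta L)\Gamma(h)^2,\qquad\Phi(h)\le CL\,\Gamma(h)^2,\tag{11}$$
$$-\langle w+Z_T/\lambda,h\rangle\le\rho_1\|h_{T^c}\|_1+C_1\sqrt{S\hat Q(h)/\kappa}.\tag{12}$$
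Here $\rho_1=(1+\rho)/2$, and $C_1$ depends only on $\rho$.

Suppose that the objective in (4) is no larger at $x^0+h$ than at $x^0$. We have
$$\|x^0+h\|_1-\|x^0\|_1\ge\langle w,h\rangle+\|h_{T^c}\|_1-2\tau,$$
so Lemma 1 yields
$$\tfrac18\hat Q(h)+\langle\lambda w+Z_T,h\rangle+(\lambda-\|Z\|_\infty)\|h_{T^c}\|_1\le2\lambda\tau.$$
Take $C_0$ large enough that $\|Z\|_\infty\le(1-\rho)\lambda/4$ on $\mathcal H$. Writing $X=\sqrt{S\hat Q(h)/\kappa}$ and using (12), we get
$$\frac{\kappa X^2}{8S\lambda}+\frac{1-\rho}4\|h_{T^c}\|_1\le C_1X+2\tau.$$
Solving first for $X$ and then for $\|h_{T^c}\|_1$ gives
$$\Gamma(h)\le C_\rho\sqrt S\,r.\tag{13}$$
By (11), this sublevel set is bounded. The objective is lower semicontinuous, so on $\mathcal H$ a minimizer exists and its error obeys (13).

*Step 2: the average.* Now let $h$ be the error of the program multiplied by $\mathbf 1_{\mathcal H}$. It is a function of $W$. Enlarging $C_\rho$ as needed, (11) and (13) give
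$$\|h_{T^c}\|_1^2\le C_\rho Sr^2,\quad\hat Q(h)\le C_\rho\kappa r^2,\quad\Phi(h)\le C_\rho LSr^2,\quad\|h\|_2^2\le C_\rho(1+\eta L)r^2.$$
Let $\bar h=\mathbb E[h\mid y,V]$. Lemma 5 gives
$$\mathbb EQ(\bar h)\le C_\rho(\kappa+ba^2LS)r^2\le2C_\rho\kappa r^2.$$
By convexity, $\|\bar h_{T^c}\|_1^2\le C_\rho Sr^2$. Thus (2) gives $\mathbb E\|\bar h\|_2^2\le C_\rho r^2$.

Let $h^{(k)}$ and $\mathcal H^{(k)}$ correspond to $\Omega_k$. Given $(y,V)$, the $h^{(k)}$ are independent with mean $\bar h$. Since $B\ge L$,
$$\mathbb E\Big\|\frac1B\sum_kh^{(k)}\Big\|_2^2\le\mathbb E\|\bar h\|_2^2+\frac1B\mathbb E\|h\|_2^2\le C_\rho r^2.$$
On $\mathcal G=\bigcap_k\mathcal H^{(k)}$ this average equals $x^*-x^0$, which proves (6). The pointwise bound on $\|h\|_2$ proves (7). Finally, $\mathbb P(\mathcal G^c)\le5Be^{-3L}\le e^{-L}$ because $L\ge\log4$. ∎

The proof and the lemmas below allow any $\tau$, so compressible signals are covered as well.

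**Theorem 4.** *Let $x^0\in\mathbb R^m$ be any signal satisfying conditions 1)–3) of Theorem 3, and let $x_S^0$ retain its $S$ largest entries in absolute value. For $\lambda\ge C_0\sqrt L$, the conclusions of Theorem 3 hold with*
$$r=\frac{\lambda\sqrt S}\kappa+\frac{\|x^0-x_S^0\|_1}{\sqrt S}.$$

We turn to the lemmas, keeping the notation and assumptions above. Only the first uses the exponential form of the distributions.

**Lemma 1 (Growth of the loss).** *The variable $s_i(\theta_i^0)$ has the standard logistic law. Almost surely, $\ell_i$ is convex and lower semicontinuous, and*
$$\ell_i(\theta_i^0+t)\ge\ell_i(\theta_i^0)+s_i(\theta_i^0)\,t+\tfrac12q_i(t)\qquad\text{for all }t\in\mathbb R.$$

*Proof.* Drop the index $i$ and write $P=P_{\theta^0}$. The randomized transform $U=F(\theta^0)$ is uniform on $(0,1)$ for every law $P$ [12]. This proves the first claim.

Split $P=P^-+P^+$, where $P^-$ is the restriction of $P$ to $(-\infty,y)$ plus the fraction $V$ of the atom at $y$. The two parts have masses $U$ and $1-U$. For $\theta^0+t\in\Theta$,
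$$s(\theta^0+t)-s(\theta^0)=\log\int e^{t(z-y)}\frac{P^+(dz)}{1-U}-\log\int e^{t(z-y)}\frac{P^-(dz)}U.$$
Since $z\ge y$ under $P^+$ and $z\le y$ under $P^-$, the first logarithm is nondecreasing in $t$ and the second is nonincreasing. Hence $s$ is finite and nondecreasing on $\Theta$, and $\ell$ is convex and lower semicontinuous.

For $t\ge0$ the second logarithm is nonpositive. By Jensen's inequality, the first is at least
$$\frac t{1-U}\int\min(z-y,b)\,P^+(dz)\ge tc^+.$$
Symmetrically, $s(\theta^0+t)-s(\theta^0)\le tc^-$ for $t\le0$. Integration proves the inequality on $\Theta$. It extends to the endpoints by taking limits and is trivial elsewhere. ∎

**Lemma 2 (Noise).** *With probability at least $1-3e^{-3L}$,*
$$\|Z\|_\infty\le C\sqrt L\qquad\text{and}\qquad\sum_i\zeta_i^2\|(A_i)_T\|_2^2\le C(S+L).$$

*Proof.* The $\zeta_i$ are independent and symmetric, with $\mathbb P(|\zeta_i|>t)\le2e^{-t}$. Bernstein's inequality gives $|Z_j|\le C(\sqrt L+aL)$ except with probability $2e^{-4L}$. By (8) and a union bound, the first claim fails with probability at most $e^{-3L}$.

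Put $\alpha_i=\|(A_i)_T\|_2^2$. Then $\sum_i\alpha_i\le2S$, and $\alpha_i\le2/L$ by (8). The variables $X_i=\alpha_i\zeta_i^2\mathbf 1\{|\zeta_i|\le4L\}$ satisfy $X_i\le8|\zeta_i|$, so
$$\mathbb Ee^{X_i/16}\le1+\tfrac1{16}\alpha_i\,\mathbb E\big[\zeta_i^2e^{|\zeta_i|/2}\big]\le e^{C\alpha_i}.$$
Thus $\sum_iX_i\le C(S+L)$ except with probability $e^{-3L}$. Finally, $\mathbb P(\max_i|\zeta_i|>4L)\le2ne^{-4L}\le e^{-3L}$. ∎

The next lemma is a preliminary estimate that loses a factor $L$. Lemmas 4 and 5 absorb this loss.

**Lemma 3 (A coarse uniform bound).** *If $c_0$ is small enough, then with probability at least $1-e^{-3L}$ the inequalities (11) hold for all $h$.*

*Proof.* By homogeneity, assume $a^2\Phi(h)=1$. Then $\|Ah\|_\infty\le1$ by (10). Put $t_k=2^{-k}$ for $1\le k\le n$.

1) *Approximations with short descriptions.* Start with $\mathcal C=\mathbb R^m$ and $v=0$, and process $k=1,\dots,n$ in order. While some row $i$ and sign $\varsigma$ satisfy $\varsigma A_i(h-v)>t_k$, intersect $\mathcal C$ with $\{u:\varsigma A_i(u-v)\ge t_k\}$ and replace $v$ by the minimizer $v'$ of $\Phi$ on the new set.

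The set always contains $h$. Since $v$ minimized $\Phi$ on a convex set containing $v'$, (10) gives
$$\Phi(v')-\Phi(v)\ge\|v'-v\|_1^2\ge t_k^2/a^2.$$
If level $k$ takes $n_k$ steps, it follows that $\sum_kn_kt_k^2\le1$. With $N_k=n_1+\dots+n_k$, we get
$$\sum_k(N_k+1)t_k^2\le2.\tag{14}$$
The vector $v_k$ reached at the end of level $k$ satisfies $\|A(h-v_k)\|_\infty\le t_k$. It can be reconstructed, without knowing $h$, from the word of $N_k$ triples (row, sign, level) used so far. There are $2n^2\le e^{2L}$ possible triples.

2) *A union bound.* For fixed $v$ and $k$, let
$$X=\sum_i\gamma_i^{\operatorname{sgn}(A_iv)}\mathbf 1\{|A_iv|\ge2t_k\}.$$
Since $e^{-t}\le1-t/2$ on $[0,1]$,
$$\mathbb Ee^{-\gamma_i^\pm/(4b)}\le e^{-g_i/(8b)}.\tag{15}$$
Therefore $\mathbb EX\le2X+8bz$ except with probability $e^{-z}$. Apply this with $z=5(N+1)L$ to every level and every vector described by a word of length $N$. The total failure probability is at most
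$$\sum_{N\ge0}ne^{2NL}e^{-5(N+1)L}\le e^{-3L}.$$

3) *Summing the levels.* If $|A_ih|\ge3t_k$, then $|A_iv_k|\ge2t_k$. The latter implies that $|A_ih|\ge t_k$ and that $A_ih$ has the sign of $A_iv_k$. Outside the failure event, therefore,
$$\sum_ig_i\mathbf 1\{|A_ih|\ge3t_k\}\le2\sum_i\gamma_i^{\operatorname{sgn}(A_ih)}\mathbf 1\{|A_ih|\ge t_k\}+40b(N_k+1)L.$$
Multiply by $t_k^2$ and sum over $k$. For $|t|\le1$,
$$\sum_kt_k^2\mathbf 1\{|t|\ge3t_k\}\ge\frac{t^2}{36}-4^{-n},\qquad\sum_kt_k^2\mathbf 1\{|t|\ge t_k\}\le\frac43t^2.$$
Together with (14), these give $Q(h)\le96\hat Q(h)+CbL$. Undoing the normalization,
$$SQ(h)/\kappa\le96\,\Gamma(h)^2+C\eta\,\Phi(h).$$
Now (2) and the definition of $\Phi$ imply
$$S\|h\|_2^2\le C\Gamma(h)^2+C\eta\big(S\|h\|_2^2+L\Gamma(h)^2\big).$$
For small $c_0$ this gives the first inequality in (11). The second follows from the first and the definition of $\Phi$. ∎

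The key step is that no logarithm is lost in the one direction needed in Step 1.

**Lemma 4 (The descent direction).** *For suitable $c_0,C_0,C_1$ depending only on $\rho$, the following event has probability at most $e^{-3L}$: the conclusions of Lemmas 2 and 3 hold, but (12) fails for some $h$.*

*Proof.* Call this event $\mathcal E$, and suppose that $\mathbb P(\mathcal E)>e^{-3L}$. We will average violating vectors to produce a vector that contradicts (1).

On $\mathcal E$, take the first violating vector in an enumeration of $\mathbb Q^m$, and scale it so that
$$-\langle w+Z_T/\lambda,h\rangle=1.\tag{16}$$
This defines a measurable function $h$ of $W$. Taking $C_1\ge1$, we have
$$\|h_{T^c}\|_1\le1/\rho_1\le2,\qquad S\hat Q(h)/\kappa\le C_1^{-2},\qquad\Phi(h)\le CL,\tag{17}$$
where the last bound comes from (11).

If $S<L$, shrink $\mathcal E$ so that $h_T$ lies in a fixed closed orthant, losing a factor of at most $2^S$ in probability. In either case $\mathbb P(\mathcal E)\ge e^{-4L}$. Let $\tilde{\mathbb P}=\mathbb P(\cdot\mid\mathcal E)$. Its relative entropy with respect to $\mathbb P$ is at most $4L$.

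1) *Revealing a random set of measurements.* Independently of $W$, draw $t$ uniformly from $[0,1]$, and put each index in a set $J$ independently with probability $t$. For any set function $f$, differentiating $\mathbb E[f(J)\mid t]$ in $t$ and integrating gives
$$\mathbb E\sum_i\big[f(J\cup i)-f(J\setminus i)\big]=f([n])-f(\emptyset).\tag{18}$$
For each fixed $J$, write $W_J=(W_i)_{i\in J}$ and define
$$u^J=\tilde{\mathbb E}[h\mid W_J],\qquad\Delta_i=u^{J\cup i}-u^{J\setminus i}.$$
Let $D_i$ be the relative entropy of the $\tilde{\mathbb P}$-law of $W_i$ given $W_{J\setminus i}$, with respect to the $\mathbb P$-law of $W_i$.

The vector $\Delta_i$ has conditional mean zero given $W_{J\setminus i}$. Apply (18) to $f(J)=\tilde{\mathbb E}\Phi(u^J)$, and use (10) and (17). From now on $\tilde{\mathbb E}$ also averages over $J$, and conditioning on $W_J$ or its neighbors includes conditioning on $J$. We obtain
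$$\tilde{\mathbb E}\sum_i\|\Delta_i\|_1^2\le CL,\qquad\tilde{\mathbb E}\sum_i\|(\Delta_i)_T\|_2^2\le CL/S.\tag{19}$$
Next apply (18) to the relative entropy between the two laws of $W_J$. Since $W$ has a product law under $\mathbb P$, the chain rule gives
$$\tilde{\mathbb E}D\le4L,\qquad\text{where }D=\sum_iD_i.\tag{20}$$

2) *The vector $u=u^J$ has small $Q(u)$.* Put $\tilde\gamma_i^\pm=\tilde{\mathbb E}[\gamma_i^\pm\mid W_{J\setminus i}]$ and $\tilde q_i(t)=\tilde\gamma_i^+t_+^2+\tilde\gamma_i^-t_-^2$. The variational inequality for relative entropy and (15) give
$$-\tilde\gamma_i^\pm/(4b)\le D_i-g_i/(8b),$$
that is, $g_i\le2\tilde\gamma_i^\pm+8bD_i$. Hence
$$Q(u)\le2\tilde Q+8ba^2D\|u\|_1^2,\qquad\text{where }\tilde Q=\sum_i\tilde q_i(A_iu).\tag{21}$$
The difference $u-u^{J\setminus i}$ is either $0$ or $\Delta_i$. With $e_i=ba^2\tilde{\mathbb E}\|\Delta_i\|_1^2$, two applications of (9) give
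$$\begin{aligned}
\tilde{\mathbb E}\tilde q_i(A_iu)&\le2\tilde{\mathbb E}\tilde q_i(A_iu^{J\setminus i})+8e_i\\
&=2\tilde{\mathbb E}\hat q_i(A_iu^{J\setminus i})+8e_i\\
&\le4\tilde{\mathbb E}\hat q_i(A_iu^{J\cup i})+24e_i\\
&\le4\tilde{\mathbb E}\hat q_i(A_ih)+24e_i.
\end{aligned}$$
The equality follows by conditioning on $W_{J\setminus i}$. The last line is Jensen's inequality given $W_{J\cup i}$, which determines $\hat q_i$. Summing over $i$ and using (17) and (19),
$$(S/\kappa)\,\tilde{\mathbb E}\tilde Q\le4C_1^{-2}+C\eta.\tag{22}$$

3) *The vector $u_T$ is not small.* We claim that
$$1\le(1+C/C_0)\|u_T\|_1+|R|/\lambda\qquad\text{for some }R\text{ with }\tilde{\mathbb E}|R|\le C\sqrt L.\tag{23}$$
Condition (16) on $W_J$, and recall that $\|Z\|_\infty\le C\sqrt L$ on $\mathcal E$. If $S<L$, the fixed orthant gives $\tilde{\mathbb E}[\|h_T\|_1\mid W_J]=\|u_T\|_1$, so (23) holds with $R=0$.

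If $S\ge L$, the first inequality in (23) holds with
$$R=\tilde{\mathbb E}[\langle Z_T,h-u\rangle\mid W_J]=\sum_{i\notin J}\tilde{\mathbb E}\big[\zeta_i\langle(A_i)_T,\Delta_i\rangle\mid W_J\big].$$
Here the terms with $i\in J$ vanish, and the others have been conditioned first on $W_{J\cup i}$. Cauchy–Schwarz, Lemma 2 and (19) give
$$\tilde{\mathbb E}|R|\le C\sqrt{S+L}\,\sqrt{L/S}\le C\sqrt L.$$

4) *The contradiction.* By Markov's inequality, with positive probability each of $D$, $\tilde Q$ and $|R|$ is at most four times the bound on its mean. Fix such an outcome and write $\beta=\|u_T\|_1$. By (17) and convexity, $\|u_{T^c}\|_1\le1/\rho_1$. Thus (1) and (20)–(22) give
$$\beta\le\frac\rho{\rho_1}+\sqrt{SQ(u)/\kappa}\le\frac\rho{\rho_1}+\frac C{C_1}+C\sqrt{c_0}\,(1+\beta).$$
On the other hand, (23) gives $1\le(1+C/C_0)\beta+C/C_0$. The constants $C$ are absolute and $\rho/\rho_1<1$. The two inequalities are therefore incompatible when $C_0,C_1$ are large and $c_0$ is small. ∎

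**Lemma 5 (Averaging).** *Let $h$ be a bounded measurable function of $W$, and let $\bar h=\mathbb E[h\mid y,V]$. Then*
$$\mathbb EQ(\bar h)\le4\,\mathbb E\hat Q(h)+34\,ba^2\,\mathbb E\Phi(h).$$

*Proof.* Write $\mathbb E_\xi$ for expectation with $(y,V)$ fixed. Put $d_i=\mathbb E_\xi[(2\xi_i-1)h]$ and $M_i=\mathbb E_\xi[h\mid\xi_1,\dots,\xi_i]$. Then $d_i=\mathbb E_\xi[(2\xi_i-1)(M_i-M_{i-1})]$. Jensen's inequality and (10) give
$$\sum_i\|d_i\|_1^2\le\sum_i\mathbb E_\xi\|M_i-M_{i-1}\|_1^2\le\mathbb E_\xi\Phi(h).\tag{24}$$
The vector $\bar h-d_i=\mathbb E_\xi[h\mid\xi_i=0]$ is independent of $y_i$. Hence
$$g_i\,\mathbb E\big(A_i(\bar h-d_i)\big)^2=2\,\mathbb Eq_i\big(A_i(\bar h-d_i)\big).$$
Also $\bar h+d_i=\mathbb E_\xi[h\mid\xi_i=1]$, so convexity gives $q_i(A_i(\bar h+d_i))\le\frac12\mathbb E_\xi\hat q_i(A_ih)$. Using (9),
$$\begin{aligned}
g_i\,\mathbb E(A_i\bar h)^2&\le4\,\mathbb Eq_i\big(A_i(\bar h-d_i)\big)+2ba^2\,\mathbb E\|d_i\|_1^2\\
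&\le8\,\mathbb Eq_i\big(A_i(\bar h+d_i)\big)+34ba^2\,\mathbb E\|d_i\|_1^2\\
&\le4\,\mathbb E\hat q_i(A_ih)+34ba^2\,\mathbb E\|d_i\|_1^2.
\end{aligned}$$
Sum over $i$ and apply (24). ∎

We finish with lower bounds for two specific families. The first shows that RIP and a lower bound on the spreads do not suffice on their own. In this example, $\eta$ is bounded by an absolute constant when $L=\log(2mn)$. Thus (5) cannot in general be relaxed by more than a constant factor, whatever the decoder.

**Theorem 5 (Three-point noise).** *There is $\alpha>0$ such that the following holds for every sufficiently large power of two $S$. Put $n=S\log_2S$ and $m=\lfloor S^{1+\alpha}\rfloor$. There is a matrix with entries $\pm1/\sqrt n$ and $\delta_{2S}\le1/2$ such that, for every $R>0$, some exponential family and some finite set of $S$-sparse signals satisfy:*

1) *for each of these signals, all spreads are at least $1/2$ with $b=1$;*
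2) *every decoder has error at least $R$ with probability at least $1/3$ on one of these signals.*

*Proof.* Let $N=\log_2S$, and let $H$ be an $S\times S$ Hadamard matrix. Take $A=[A',A'']$, where $A'$ stacks $N$ copies of $H/\sqrt n$ and $A''$ has independent random entries $\pm1/\sqrt n$. The columns of $A'$ are orthonormal.

For a fixed unit vector $h=(h',h'')$, the term $\langle A'h',A''h''\rangle$ is a Rademacher sum of variance at most $1/n$. Hoeffding's inequality for this term and Bernstein's inequality for $\|A''h''\|_2^2$ give
$$\mathbb P\big(|\|Ah\|_2^2-1|>1/4\big)\le4e^{-n/C}.$$
The unit spheres of the $2S$-dimensional coordinate subspaces have $1/4$-nets with at most $(9em/(2S))^{2S}$ points in total. For small $\alpha$ and large $S$, a union bound gives a realization with $\delta_{2S}\le1/2$.

Let $\nu$ give masses $1,1,e^{-M}$ to the points $0,1,2$. At both $\theta=0$ and $\theta=M$, the outcome $1$ has probability $\pi_M=1/(2+e^{-M})$. No outcome has probability above $1/2$, so the spread is at least $1/2$.

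For $z\in\{0,1\}^S$, take $x^0=(M\sqrt nH^{-1}z,0)$. All $N$ copies of row $j$ then have parameter $Mz_j$. Any estimate with error below $M/2$ determines $z$, by applying $A'$ to its first $S$ coordinates and rounding.

Draw $z$ uniformly. Independently for each $j$, all $N$ observations equal $1$ with probability $\pi_M^N$, in which case they carry no information about $z_j$. Any decoder therefore finds $z$ with probability at most
$$(1-\pi_M^N/2)^S\le\exp(-S\pi_M^N/2).$$
The right side tends to $e^{-1/2}<2/3$ as $M\to\infty$. Choose $M\ge2R$ sufficiently large. ∎

The second lower bound explains why the likelihood had to be replaced.

**Theorem 6 (Bernoulli noise).** *Let $S$ be a power of four and $n=m$ a power of two, with $S\le n<(S/250)^2$. Let $A$ be the orthogonal Walsh–Hadamard matrix. There is a nonzero $S$-sparse $x^0$ with $\|Ax^0\|_\infty\le3$ such that, for every $y\in\{0,1\}^n$ and every $\epsilon>0$, every solution $x$ of (3) satisfies*
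$$\|x-x^0\|_2>\sqrt n/10\ge\|x^0\|_2/20.$$

For the same instance, Theorem 3 gives error of order $\sqrt{S\log n}$ once $n\ge CS\log n$.

*Proof.* Index the coordinates by a vector space over $\mathbb F_2$. Let $T$ be a subspace of size $S$, identified with $\mathbb F_q^2$ for $q=\sqrt S$. For nonzero $\alpha\in\mathbb F_q$, put $\chi_\alpha(u,v)=(-1)^{\operatorname{Tr}(\alpha uv)}$. Summing first over $v$ shows that $\chi_\alpha$ has sum $\sqrt S$, and that its inner product with each character of $T$ is $\pm\sqrt S$.

For distinct nonzero $\alpha,\beta$, set
$$x^0=-\sqrt{n/S}\,(\chi_\alpha+\chi_\beta+\chi_{\alpha+\beta})\quad\text{on }T,$$
and $x^0=0$ elsewhere. Then $\|Ax^0\|_\infty\le3$. The entries on $T$ equal $\sqrt{n/S}$ or $-3\sqrt{n/S}$, and exactly $(S+3\sqrt S)/4\le3S/8$ of them are negative. Hence $\sqrt n\le\|x^0\|_2\le2\sqrt n$.

Suppose that a solution has $\|x-x^0\|_2\le\sqrt n/10$, so that $x\ne0$. Since $A$ is invertible, (3) is strictly feasible. The optimality conditions give
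$$A^{\mathsf T}(y-\mu(Ax))=tz\qquad\text{for some }t>0\text{ and }z\in\partial\|x\|_1.$$
The mean function is $1/4$-Lipschitz, so
$$t\sqrt n\ge\|y-\mu(Ax)\|_2\ge\Big(\frac1{1+e^3}-\frac1{40}\Big)\sqrt n\ge\frac{\sqrt n}{50}.$$
The signs of $x$ and $x^0$ differ on at most $S/100$ coordinates of $T$. Thus $\langle z,\mathbf 1_T\rangle\ge S-2(3S/8+S/100)\ge S/5$. The vector $A\mathbf 1_T$ has $n/S$ nonzero entries, each equal to $S/\sqrt n$. Therefore
$$S/250\le t\langle z,\mathbf 1_T\rangle=\langle y-\mu(Ax),A\mathbf 1_T\rangle\le\sqrt n,$$
contrary to the assumption on $n$. ∎

## IV. Summary

We have shown that sparse and compressible signals can be recovered under every one-parameter exponential family, with no small-noise assumption and no regularity condition on the cumulant function. For deterministic matrices with bounded entries and the weighted null space property, order $S\log m$ measurements suffice. This order is necessary in the worst case, while the program of [1] can fail until the number of measurements is quadratic in $S$.

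The guarantee is probabilistic and holds for each fixed signal. At the smallest sample size, the rate $r$ is proved in mean square on a likely event; (7) gives it with probability $1-e^{-L}$ only when $n$ is larger by a further factor $L$. Our error bound contains $\log m$ rather than $\log(em/S)$, and we do not claim that its dependence on $\kappa$ is optimal for every family. These points, and vector-valued natural parameters, are left for future work.

## References

[1] I. Rish and G. Grabarnik. Sparse signal recovery with exponential-family noise. IBM Research Report RC24836, 2009.

[2] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 2006.

[3] S. van de Geer. High-dimensional generalized linear models and the lasso. *Ann. Statist.*, 36, 2008.

[4] F. Abramovich and V. Grinshtein. High-dimensional classification by sparse logistic regression. *IEEE Trans. Inform. Theory*, 65, 2019.

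[5] S. Negahban, P. Ravikumar, M. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 27, 2012.

[6] N. Matsumoto and A. Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393, 2025.

[7] Y. Bekri, S. Ilandarideva, A. Juditsky, and V. Perchet. Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882, 2022.

[8] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4, 2010.

[9] J. Huang and C.-H. Zhang. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *J. Mach. Learn. Res.*, 13, 2012.

[10] H. Li and X. Lu. Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137, 2026.

[11] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135, 2019.

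[12] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference*, 139, 2009.

[13] A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.*, 39, 2011.

[14] M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. In *Proc. NIPS*, 2016.

[15] L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

[16] J. Soloff, R. Barber, and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.

[17] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

[18] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2, 2002.

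[19] E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory*, 57, 2011.

[20] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, 2012.

[21] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20, 1975.

[22] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[23] G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 57, 2011.

[24] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.
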